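# Margin Disparity Discrepancy Is Symmetric up to a Constant Exactly When There Are Three or More Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial methods for Domain Generalization (DG) align source domains by penalizing a discrepancy between them. The MADG algorithm uses the margin disparity discrepancy (MDD), which is asymmetric. Its error bound contains the largest MDD over all ordered pairs of sources, but its objective contains each pair in one order only. This work asks whether one direction of MDD controls the other, and shows that the number of classes $k$ decides the answer. We consider classifiers that end in an affine layer, with or without a norm constraint. For $k\ge3$, the two directions agree up to a factor depending only on $k$. The factor is independent of the margin, the features and the distributions. For $k=2$, no such factor exists. The optimal ratio is $(1+o(1))\log_2R$, where $R$ is the range of the scores measured in margins. Without a norm constraint, one direction can tend to $0$ while the other stays at least $1/2-o(1)$. Consequently, any connected system of one-way comparisons controls the diameter of the sources when $k\ge3$, whereas binary problems need a strongly connected one.

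## 1 Introduction

A DG method trains on several source domains and is evaluated on a domain it has never seen. One common strategy is to learn features under which the sources look alike. A standard justification is a target error bound containing the diameter of the convex hull of the sources [1]. If the discrepancy is symmetric, comparing each pair of sources once controls this diameter.

Dayal et al. [2] carried this strategy over to the margin loss, using the MDD of Zhang et al. [3]. Write $\mathrm d$ for MDD and $\mathcal D_1,\dots,\mathcal D_{N_s}$ for the sources. The diameter in their bound and the transfer loss in their algorithm, MADG, are

$$\epsilon=\max_{i,j}\mathrm d(\mathcal D_i,\mathcal D_j),\qquad T=\sum_{i<j}\mathrm d(\mathcal D_i,\mathcal D_j).$$

The loss $T$ is introduced as a proxy for $\epsilon$. However, MDD is a supremum without an absolute value, so half of the terms defining $\epsilon$ do not occur in $T$. Which half is missing depends on how the sources happen to be listed. This raises the question studied here: *if $\mathrm d(P,Q)$ is small, must $\mathrm d(Q,P)$ be small?*

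For the 0-1 loss, the binary case is the symmetric one [3]. With a margin, it turns out to be the only case in which the ratio of the two directions is unbounded.

This work makes four contributions: (i) we prove $\mathrm d(Q,P)\le C_k\,\mathrm d(P,Q)$ for all $k\ge3$, uniformly in the margin and the norm constraint; (ii) we reduce the factor to $O(k^3\log^2k)$ when the output layer is unconstrained; (iii) we determine the worst binary ratio, including its leading constant; and (iv) we determine which systems of pairwise comparisons control $\epsilon$.

## 2 Related Work

We first discuss adversarial DG. Albuquerque et al. [1] introduced the convex hull bound, and Sicilia et al. [4] extended it to larger reference sets. Both use symmetric divergences of the kind in [5], for which our question does not arise. MADG [2] is the closest earlier work. Besides the sum over $i<j$, it tests a cheaper variant in which the first source is compared with each of the others. It proves no inequality between either loss and $\epsilon$.

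Asymmetry has received more attention in domain adaptation. Zhang et al. [3] show that MDD is nonnegative and subadditive, and note that it is asymmetric. They also show that its 0-1 analogue is a pseudo-metric for binary classes closed under swapping labels. Our Lemma 1 starts from that label-permutation idea. Wu et al. [6] and Zhang et al. [7] design asymmetric distances deliberately. Wang and Mao [8] point out that the discrepancy of Acuna et al. [9] has an absolute value in its theory but not in its algorithm, and they respond by changing the definition. We keep the definition of MDD and determine the cost of omitting the absolute value. We know of no earlier bound on one direction of MDD in terms of the other.

## 3 Preliminaries

Let $\mathcal F$ be a class of measurable scoring functions $\mathcal X\to\mathbb R^k$. Fix $f\in\mathcal F$, with induced labeling function $h_f$, and a margin $\rho>0$. Put

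$$\psi(t)=\min\{1,t_+\},\qquad \Lambda(t)=(1-|t|)_+,\qquad g_y(s)=\psi\Bigl(s_y-\max_{j\ne y}s_j\Bigr).$$

An adversary $f'\in\mathcal F$ has normalized scores $s=f'/(2\rho)$, and its margin loss at label $y$ is $1-g_y(s)$. The MDD of [2, 3] is therefore

$$\mathrm d(P,Q)=\mathrm d^{(\rho)}_{f,\mathcal F}(P,Q)=\sup_{f'\in\mathcal F}\,(\mathbb E_P-\mathbb E_Q)\,g_{h_f(x)}(s(x)).\tag{1}$$

It vanishes when $P=Q$ and satisfies the triangle inequality. The distributions are arbitrary, so our upper bounds also cover empirical MDD.

**Definition 1.** A $k\times k$ matrix $A$ is a *contraction* if the absolute values of its entries sum to at most $1$ in every row and every column. The class $\mathcal F$ is *admissible* if $Af'+b\in\mathcal F$ for all $f'\in\mathcal F$, all contractions $A$ and all $b\in\mathbb R^k$. It is *unconstrained* if this holds for every matrix $A$.

Contractions are convex combinations of signed permutation matrices. Hence $\{W\phi(x)+b:\|W\|\le B,\ b\in\mathbb R^k\}$ is admissible for the Frobenius, spectral, nuclear and largest-row norms. The feature map $\phi$ may be fixed or may range over any family of networks.

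For a vector $s$ with at least two entries, let $s_{(1)}\ge s_{(2)}$ be its two largest entries. The *tie function* is

$$H(s)=\bigl(1-s_{(1)}+s_{(2)}\bigr)_+=1-\sum_y g_y(s).$$

All constants hidden by $O(\cdot)$ are absolute.

## 4 Reversing the Margin Disparity Discrepancy: Theory

We first remove the labels from the problem (Lemma 1). We then control a smoothed difference of the two distributions (Lemma 2) and remove the smoothing (Lemma 3). This gives the main result (Theorem 1). Theorem 2 improves its constant for unconstrained classes, and Theorem 3 settles the binary case. All proofs are in the Appendix.

**Definition 2.** A finite signed measure $\mu$ on $\mathbb R^k$ with total mass zero is *$\kappa$-one-sided* if

$$\int H(Az+b)\,d\mu(z)\le\kappa\quad\text{for all contractions }A\text{ and all }b\in\mathbb R^k.\tag{2}$$

**Lemma 1.** *Let $\mathcal F$ be admissible and let $s$ be the normalized scores of some $f'\in\mathcal F$. Let $\mu$ be the law of $s$ under $Q$ minus its law under $P$. Then $\mu$ is $\kappa$-one-sided with $\kappa=k\,\mathrm d(P,Q)$, and*

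$$(\mathbb E_Q-\mathbb E_P)\,g_{h_f}(s)\le(k-1)\,\mathrm d(P,Q)-\int H\,d\mu.\tag{3}$$

*If $\mathcal F$ is unconstrained, then (2) holds for every matrix $A$.*

**Remark 1:** For the 0-1 loss, the same argument has no term in $H$ and gives the factor $k-1$ at once. The difficulty comes entirely from points where the adversary's two best scores are close.

A *wall* is the intersection of an affine hyperplane of $\mathbb R^k$ with at most $k-2$ closed halfspaces. For example, the set where two given coordinates tie for the maximum is a wall. We write $\nu[\Sigma]$ for the surface integral of a function $\nu$ over $\Sigma$.

**Lemma 2.** *Let $k\ge3$ and let $\mu$ be $\kappa$-one-sided. Let $\varphi$ be an even Schwartz probability density whose Fourier transform is supported in the ball of radius $\sigma=1/(12k^6)$. Then $\nu=\mu*\varphi$ satisfies $|\nu[\Sigma]|\le\kappa/k^4$ for every wall $\Sigma$.*

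Lemma 2 says nothing about the fine structure of $\mu$. To recover it, we express $H$ as a discrete Laplacian of the maximum function. Condition (2) then says that a certain potential of $\mu$ is nearly superharmonic, and a chain argument of the classical Harnack type applies.

**Lemma 3.** *If $k\ge3$ and $\mu$ is $\kappa$-one-sided, then $\left|\int H\,d\mu\right|\le k^{3k+O(1)}\kappa$.*

**Theorem 1.** *For every $k\ge3$ there is a constant $1\le C_k\le k^{3k+O(1)}$ with the following property. For every admissible $\mathcal F$, every $f\in\mathcal F$, every $\rho>0$ and all distributions $P,Q$,*

$$\mathrm d^{(\rho)}_{f,\mathcal F}(Q,P)\le C_k\,\mathrm d^{(\rho)}_{f,\mathcal F}(P,Q).$$

**Remark 2:** Thus, for $k\ge3$, MDD is equivalent to the pseudo-metric obtained by inserting an absolute value in (1). For fixed $k$, it cannot rate transfer as arbitrarily easier in one direction than in the other.

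When the adversary can be arbitrarily steep, exact identities replace Lemmas 2 and 3.

**Theorem 2.** *Let $k\ge3$ and $L_k=\lceil\log_2k\rceil$. If $\mathcal F$ is unconstrained, then*

$$\mathrm d(Q,P)\le\bigl(k^3L_k(L_k+2)+k-1\bigr)\,\mathrm d(P,Q).$$

We turn to $k=2$, where an adversary is described by $t=s_1-s_2$. Define the *range* of $\mathcal F$ at margin $\rho$ as $\sup_{f',x,x'}|t(x)-t(x')|$. Let $C_2(R)$ be the least $C$ such that $\mathrm d(Q,P)\le C\,\mathrm d(P,Q)$ always holds for admissible binary classes of range at most $R$.

**Theorem 3.** *(a) For $R\ge2$,*

$$\lfloor\log_2R\rfloor\le C_2(R)\le\log_2R+O\bigl((\log_2R)^{2/3}\bigr).$$

*The lower bound already holds for norm-bounded affine classifiers on $[-1,1]^2$.*

*(b) Let $\mathcal F$ consist of all binary affine classifiers on $\mathbb R^2$. For all $\rho,\delta>0$, there are compactly supported labeled distributions $P,Q$, and an $f\in\mathcal F$ with zero margin loss on both, such that*

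$$\mathrm d(P,Q)\le\delta,\qquad \mathrm d(Q,P)\ge\tfrac12-\delta.$$

**Remark 3:** The third class enters the proof of Theorem 1 in one place. A binary adversary produces the bump $H(t,0)=\Lambda(t)$. A three-class adversary can tie two scores and produce the monotone function $H(t,0,0)=1-\psi(t)$, whose complement has the same form. This gives two-sided control of ramps and bumps in a single affine variable. Lemmas 2 and 3 extend that control to all $k$ scores.

## 5 Consequences for the Methodology

Let $\mathcal E$ be a directed graph on $N_s\ge2$ sources, with one adversary per edge. Its transfer loss is

$$T_{\mathcal E}=\sum_{(i,j)\in\mathcal E}\mathrm d(\mathcal D_i,\mathcal D_j).$$

**Corollary 1.** *Let $\mathcal F$ be admissible.*

*(a) If $\mathcal E$ is strongly connected, then $\epsilon\le T_{\mathcal E}$.*

*(b) If $k\ge3$ and $\mathcal E$ is connected when directions are ignored, then $\epsilon\le C_kT_{\mathcal E}$.*

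*(c) If $\mathcal E$ is not strongly connected, then for every $\delta>0$ there is a binary problem with affine classifiers in which $f$ has zero margin loss on every source, $T_{\mathcal E}\le\delta$, and $\epsilon\ge\frac12-\delta$.*

Connectivity is necessary in (b), since distinct components may carry unrelated distributions. Both graphs tested in [2] are connected and acyclic. Their transfer losses therefore control $\epsilon$ when $k\ge3$, as in the five main benchmarks of [2]. No such general guarantee holds for binary tasks, of which Colored MNIST is one. The directed cycle $1\to2\to\dots\to N_s\to1$ repairs this with $N_s$ adversaries. That number is minimal in the binary case, because every vertex of a strongly connected graph has an outgoing edge.

## 6 More Analysis of the Assumptions

**Biases are needed.** Let $\mathcal X=(0,1]$, $\rho\le1$, $\mathcal F=\{x\mapsto wx:w\in[-1,1]^k\}$ and $h_f\equiv1$. Every function $g_1(s(x))$ is nondecreasing. For point masses $P$ at $\theta$ and $Q$ at $1$, we get $\mathrm d(P,Q)=0$. The choice $w=\rho(1,-1,\dots,-1)$ gives $\mathrm d(Q,P)\ge1-\theta$. So Theorem 1 fails without biases, for every $k$.

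**Bounded biases suffice.** Suppose all entries of $W\phi(x)$ lie in $[-B,B]$. Shift the biases so that the largest is $0$, and raise any bias below $-2B-2\rho$ to that value. The affected classes remain at least $2\rho$ below a class with zero bias, so no $g_y$ changes. Theorem 1 therefore also covers uniformly bounded classes, as used in Rademacher bounds.

**The constant must grow with $k$.** Let $\mathcal X=[k]^2$. Let $\mathcal F$ consist of all scoring functions that depend on only one of the two coordinates, and let $h_f$ be the second coordinate. This class is unconstrained. Take $P$ uniform on $\mathcal X$ and $Q$ uniform on the diagonal. An adversary reading the second coordinate has the same mean under $P$ and $Q$. One reading the first has $\mathbb E_Pg_{h_f}\le1/k$. Hence $\mathrm d(P,Q)\le1/k$. Predicting the first coordinate with full margin gives $\mathrm d(Q,P)\ge1-1/k$, so $C_k\ge k-1$.

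## 7 Conclusion

For admissible classes, one direction of MDD controls the other uniformly if and only if there are at least three classes. This supplies the missing inequality between MADG's transfer loss and the diameter in its bound, and shows that binary problems need strongly connected comparisons. The binary ratio is determined asymptotically. The dependence on $k$ is not: our lower bound is $k-1$, and the constant in Theorem 1 is too large for numerical use. The results concern MDD itself and do not cover the cross-entropy surrogate used in training.

## Appendix: Proofs

We use Bernstein's inequality [10]. If $F$ is bounded and continuous on $\mathbb R^k$, and its distributional Fourier transform (with kernel $e^{-i\xi\cdot z}$) is supported in $\{|\xi|\le\sigma\}$, then $F$ is smooth and $|\nabla F|\le\sigma\|F\|_\infty$.

### A.1 Proof of Lemma 1

For any label $y$ and any $z\in\mathbb R^k$, summing over the $k$ cyclic shifts $\pi$ of the coordinates gives

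$$\sum_\pi g_y(\pi z)=1-H(z).$$

Take $y=h_f(x)$ and $z=As(x)+b$, and apply $\mathbb E_P-\mathbb E_Q$. Each summand is at most $\mathrm d(P,Q)$, which proves (2). For an unconstrained class this works for every $A$.

Next take $z=s(x)$, apply $\mathbb E_Q-\mathbb E_P$, and isolate the identity shift. Each of the other $k-1$ summands is at least $-\mathrm d(P,Q)$, which proves (3). ∎

### A.2 Proof of Lemma 2

Condition (2) is preserved by convolution with a probability density, so it holds for $\nu$. It applies to any $k$ affine scores whose gradients have Euclidean norm at most $1/k$. It also applies to any smaller number of scores, down to two: send the remaining biases to $-\infty$ and use dominated convergence.

We have $H(t,0,0)=1-\psi(t)$ and $H(1-t,0,0)=\psi(t)$. Since $k\ge3$, it follows that $|\int\psi(t)\,d\nu|\le\kappa$ for affine $t$ with $|\nabla t|\le1/k$. As $\Lambda(t)=\psi(t+1)-\psi(t)$,

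$$\Bigl|\int\Lambda(t)\,d\nu\Bigr|\le2\kappa.\tag{4}$$

Let $\eta=\sup_\Sigma|\nu[\Sigma]|$, taken over all walls. It is finite because the integrals of $\varphi$ over hyperplanes are uniformly bounded. After projecting the constraints onto the hyperplane and discarding constant ones, every nonempty wall has the form

$$\Sigma=\{z:\ \omega\cdot z=c_0,\quad u_l\cdot z\le c_l\ \ (1\le l\le q)\},\qquad q\le k-2,$$

where $\omega$ and the $u_l$ are unit vectors and $u_l\perp\omega$.

**Step 1: $\nu[\Sigma]$ is $\sigma\eta$-Lipschitz in each of $c_0,\dots,c_q$.** For any wall, the function $v\mapsto\nu[\Sigma+v]$ is bounded by $\eta$. It is the convolution of $\mu$, $\varphi$ and a reflected surface measure, so its spectrum lies in the ball of radius $\sigma$. By Bernstein's inequality, its gradient has norm at most $\sigma\eta$. This proves the claim for $c_0$.

For $l\ge1$, Fubini's theorem shows that the derivative in $c_l$ is the $(k-2)$-dimensional integral of $\nu$ over $\Gamma=\Sigma\cap\{u_l\cdot z=c_l\}$. The half-cylinder $\Sigma'=\Gamma-[0,\infty)u_l$ is again a wall. Indeed, it is cut out by $u_l\cdot z\le c_l$ and by the other $q-1$ constraints applied to the projection of $z$ onto $\{u_l\cdot z=c_l\}$. The integral over $\Gamma$ is the derivative of $\tau\mapsto\nu[\Sigma'+\tau u_l]$ at $0$. Its absolute value is therefore at most $\sigma\eta$.

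**Step 2: an upper bound for every wall.** Put $\beta=1/(2k^5)$ and choose the scores

$$s_1=\beta(\omega\cdot z-c_0),\qquad s_2=0,\qquad s_{l+2}=\frac{l}{k^2}(u_l\cdot z-c_l)\quad(1\le l\le q).$$

All gradients have norm at most $1/k$. The first two differ by $\beta$ in norm, and every other pair differs by at least $k^{-2}$. Split $\mathbb R^k$ according to the best and second-best score, and integrate over the gap between them. This gives

$$\kappa\ge\int H(s)\,d\nu=\sum_{i\ne j}\frac1{|\nabla s_i-\nabla s_j|}\int_0^1(1-\tau)\,\nu[\Sigma_{ij}(\tau)]\,d\tau,$$

where $\Sigma_{ij}(\tau)=\{s_i-s_j=\tau,\ s_l\le s_j\text{ for }l\ne i,j\}$ is a wall.

The pairs other than $(1,2)$ and $(2,1)$ contribute at most $k^4\eta/2$ in absolute value. The walls $\Sigma_{12}(\tau)$ and $\Sigma_{21}(\tau)$ arise from $\Sigma$ by changing $c_0$ by at most $1/\beta$ and each other $c_l$ by at most $k^2$. Each of these two pairs has total weight $1/(2\beta)$. Step 1 now gives

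$$\nu[\Sigma]\le\beta\kappa+\eta\Bigl(\frac{\beta k^4}2+\sigma(\beta^{-1}+k^3)\Bigr)\le\beta\kappa+\frac{\eta}{2k}.\tag{5}$$

**Step 3: a lower bound.** Let $\Pi=\{\omega\cdot z=c_0\}$. Then

$$\int\Lambda(s_1)\,d\nu=\frac1\beta\int_{-1}^1\Lambda(\tau)\,\nu[\Pi+\tau\omega/\beta]\,d\tau.$$

By (4) and Step 1,

$$|\nu[\Pi]|\le2\beta\kappa+\frac{\sigma\eta}\beta\le2\beta\kappa+\frac\eta{2k}.$$

Split $\Pi\setminus\Sigma$ according to the first violated constraint. Up to null sets, this partitions it into at most $k-2$ walls, each satisfying (5). Hence

$$\nu[\Sigma]\ge-k\beta\kappa-\frac{k-1}{2k}\,\eta.$$

Together with (5), this yields $\eta\le k\beta\kappa+\eta/2$. Thus $\eta\le2k\beta\kappa=\kappa/k^4$. ∎

### A.3 Proofs of Lemma 3 and Theorem 1

Fix an even Schwartz probability density on $\mathbb R$ with spectrum in $[-1,1]$. Let $\varphi$ be the product of $k$ copies, each dilated by $\sqrt k/\sigma$. Lemma 2 applies to $\varphi$, and

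$$\ell^2:=1+\int|v|^2\varphi(v)\,dv=O(k^{14}).$$

**Step 1: a nearly superharmonic potential.** Define

$$m(b)=\int\bigl[\max_j(z_j-b_j)-\max_jz_j\bigr]\,d\mu(z),\qquad \Delta_hm(b)=\sum_{j=1}^k\bigl[m(b+he_j)-m(b)\bigr].$$

The function $m$ is Lipschitz. It is constant along the direction $\mathbf 1=(1,\dots,1)$ because $\mu$ has mass zero. The identity $\max(z)-\max(z-e_j)=g_j(z)$ gives, for $h\ge1$,

$$\Delta_hm(b)=h\int H\Bigl(\frac{z-b}h\Bigr)\,d\mu(z)\le h\kappa.\tag{6}$$

Our goal is to bound $|\Delta_1m(0)|=|\int H\,d\mu|$.

**Step 2: the smooth part.** Let $\bar m=m*\varphi$ and $\nu=\mu*\varphi$. Then $-\partial_j\bar m(b)$ is the integral of $\nu$ over the region where $z_j-b_j$ is the largest coordinate of $z-b$. For $i\ne j$, the derivative $-\partial_i\partial_j\bar m(b)$ is therefore $2^{-1/2}$ times the integral over the wall where coordinates $i$ and $j$ tie for the maximum. By Lemma 2, it is at most $\kappa/k^4$ in absolute value.

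Since $\sum_j\partial_j\bar m=0$, each row of the Hessian sums to zero. Its operator norm is thus at most $2\kappa/k^3\le\kappa/k$. Apply Taylor's formula. The linear terms vanish by $\sum_j\partial_j\bar m=0$ and by the evenness of $\varphi$, respectively, giving

$$|\Delta_h\bar m|\le h^2\kappa,\qquad |\bar m-\bar m*\varphi|\le\ell^2\kappa.$$

Put $r=m-\bar m$ and $N=\|r\|_\infty$, which is finite because $m$ is Lipschitz. Set

$$L=24k^{k+1/2}\ell,\qquad D=8L^2\kappa,\qquad n=\lceil k\ln(12k^{k+1})\rceil.$$

By (6) and the two estimates above,

$$\Delta_hr\le D\quad(L\le h\le2L),\qquad |r*\varphi|\le\ell^2\kappa.\tag{7}$$

Let $\chi$ be the uniform density on an axis-parallel cube of side $L$. Translating $\chi$ by $v$ changes it by at most $2\|v\|_1/L$ in $L^1$. Hence $\|\chi-\chi*\varphi\|_1\le2\sqrt k\,\ell/L$. Writing $r*\chi=(r*\varphi)*\chi+r*(\chi-\chi*\varphi)$, we obtain

$$|r*\chi|\le\ell^2\kappa+\frac N{12k^k}.\tag{8}$$

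**Step 3: a lower bound on $r$.** Consider a random walk with independent steps $he_j$, where $j$ is uniform on $[k]$ and $h$ is independently uniform on $[L,2L]$. Let $S_n$ be its position after $n$ steps. Iterating (7) gives

$$r(b)\ge\mathbb E\,r(b+S_n)-nD.$$

The probability that some coordinate is never chosen is at most $ke^{-n/k}\le1/(12k^k)$. Otherwise, condition on the chosen coordinates and on all step lengths except the first in each coordinate. Then $S_n$ is uniform on a cube of side $L$, and (8) applies. Consequently

$$r\ge-a,\qquad a:=nD+\ell^2\kappa+\frac N{6k^k}.$$

**Step 4: an upper bound on $r$.** The function $w=r+a$ is nonnegative and satisfies $\Delta_hw\le D$ for $h\in[L,2L]$. Discarding all but one of the shifted terms gives

$$w(b+he_j)\le k\,w(b)+D.$$

Apply this once in each coordinate. For every $v\in[L,2L]^k$,

$$w(b)\le k^k\bigl(w(b-v)+D\bigr).$$

By (8), the average of $w(b-v)$ over this cube is at most $2a$. Also $D\le a$, so $w\le3k^ka$. Combining this with Step 3,

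$$N\le3k^ka=3k^k(nD+\ell^2\kappa)+N/2.$$

Thus $N\le6k^k(8nL^2+\ell^2)\kappa\le k^{3k+O(1)}\kappa$. Finally, $|\Delta_1m(0)|\le\kappa+2kN$, which proves Lemma 3.

Inserting Lemma 3 into (3) and taking the supremum over $f'$ proves Theorem 1. ∎

### A.4 Proof of Theorem 2

By Lemma 1, it suffices to prove $|\int H\,d\mu|\le k^2L_k(L_k+2)\kappa$ when (2) holds for all matrices. We may assume that $\mu$ has a density. Indeed, Gaussian smoothing preserves the hypothesis, and we can let the variance tend to zero because $H$ is bounded and continuous. The proof of (4) now applies to $\mu$ and to every affine $t$.

**Step 1: bumps restricted to polyhedra.** Let $u_1,\dots,u_{k-2}$ be affine functions with distinct nonzero gradients. Put $K_p=\{u_1,\dots,u_p<0\}$, with $K_0=\mathbb R^k$. As $\lambda\to\infty$,

$$H(t,0,\lambda u_1,\dots,\lambda u_{k-2})\longrightarrow\Lambda(t)\,1_{K_{k-2}}\quad\text{almost everywhere}.$$

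By dominated convergence, $\int_{K_{k-2}}\Lambda(t)\,d\mu\le\kappa$.

For $p<k-2$, set $p'=p+\lfloor(k-1-p)/2\rfloor$. Consider the following scores, of which there are at most $k$:

$$0,\qquad \lambda^2u_l\quad(l\le p),\qquad \lambda u_l\ \text{ and }\ \lambda u_l+t\quad(p<l\le p').$$

Almost everywhere on $K_p\setminus K_{p'}$, the two best scores eventually form one of the displayed pairs. Almost everywhere outside this set, the top gap tends to infinity. The tie function thus converges to $\Lambda(t)1_{K_p\setminus K_{p'}}$, whose integral is therefore at most $\kappa$.

Each step $p\mapsto p'$ halves $k-1-p$, rounding up. So at most $L_k$ steps lead from $0$ to $k-2$. Subtracting these pieces from $\Lambda(t)$ and using (4), we conclude that

$$\Bigl|\int_{K_{k-2}}\Lambda(t)\,d\mu\Bigr|\le(L_k+2)\kappa.\tag{9}$$

**Step 2: second differences.** Let $m$ be the potential from A.3. For $S\subseteq[k]$, define the shift $X_Sm(b)=m(b+\mathbf 1_S)$. If $S$ is nonempty and proper, then with $b'=b+\mathbf 1_S$,

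$$(X_S-1)^2m(b)=\int\Lambda\Bigl(\max_{i\in S}(z_i-b'_i)-\max_{j\notin S}(z_j-b'_j)\Bigr)\,d\mu.$$

Split the integral according to the two maximizers. There are $|S|(k-|S|)$ pieces. Each is cut out by $(|S|-1)+(k-|S|-1)=k-2$ inequalities and has the form (9). Therefore

$$\|(X_S-1)^2m\|_\infty\le k|S|(L_k+2)\kappa.$$

This also holds for $S=[k]$, since $X_{[k]}m=m$.

**Step 3: mixed differences.** For disjoint nonempty $S,S'$, put $X=X_S$ and $Y=X_{S'}$. Squaring $XY-1=(X-1)+X(Y-1)$ gives

$$2X(X-1)(Y-1)=(XY-1)^2-(X-1)^2-X^2(Y-1)^2.$$

Hence $\|(X-1)(Y-1)m\|_\infty\le k|S\cup S'|(L_k+2)\kappa$.

Split $[k]$ recursively into halves. At each split, use

$$XY-1=(X-1)+(Y-1)+(X-1)(Y-1).$$

The result is

$$0=(X_{[k]}-1)m=\Delta_1m+\sum_{\text{splits }(S,S')}(X_S-1)(X_{S'}-1)m.$$

The sizes $|S\cup S'|$ sum to at most $kL_k$. Since $\Delta_1m(0)=\int H\,d\mu$, the claim follows. ∎

### A.5 Proof of Theorem 3

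Encode $h_f(x)$ as $y\in\{\pm1\}$, so that $g_{h_f}(s)=\psi(yt)$. For every real $u$,

$$\psi(yu)=\tfrac12\bigl(1-\Lambda(u)+y\,c(u)\bigr),\qquad c(u)=\tfrac12\bigl(|u+1|-|u-1|\bigr).\tag{10}$$

**Upper bound in (a).** Fix an adversary $t$. Write $d=\mathrm d(P,Q)$, $\langle\cdot\rangle=\mathbb E_P-\mathbb E_Q$ and $n=\lceil\log_2(R+1)\rceil$. For $b\in\mathbb R$ and $w\ge1$, define

$$e(b,w)=\bigl\langle\Lambda((t-b)/w)\bigr\rangle+2d,\qquad V(b)=\tfrac12\langle y\,|t-b|\rangle.$$

Both $(t-b)/w$ and its negative are adversaries. By (10),

$$|V(b+w)-V(b-w)|\le w\,e(b,w).\tag{11}$$

In particular, $\langle\Lambda(u)\rangle\ge-2d$ for every $u=(t-b)/w$ with $w\ge1$.

We use the standard refinement identity for the hat function,

$$\Lambda(u/L)=\sum_{|j|<L}\Bigl(1-\frac{|j|}L\Bigr)\Lambda(u-j),\qquad L\in\mathbb N.\tag{12}$$

With $L=2$, it gives $\langle\Lambda(u)\rangle\le\langle\Lambda(u/2)\rangle+2d$. Unless $\Lambda(u)$ vanishes identically, the range assumption gives $|u|\le R+1\le2^n$. For $|v|\le1$ we have $\Lambda(v)=1-\Lambda(v-1)-\Lambda(v+1)$, so $\langle\Lambda(u/2^n)\rangle\le4d$. Halving $n$ times therefore shows that

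$$\langle\Lambda(u)\rangle\le(2n+4)d.$$

Now let $M=\lceil n^{1/3}\rceil$ and apply (12) with $L=8M^2$. The weights sum to $L$, and those with $|j|\le4M$ are at least $1-1/(2M)$. Since $e\ge0$,

$$\sum_{|j|\le4M}e(b+jw,w)\le K:=\Bigl(1+\frac1M\Bigr)(2n+4+16M^2)\,d.\tag{13}$$

Put $v_j=|V(j+1)-V(j)|$. Passing through the point $j+3$ and using (11),

$$v_j\le\tfrac32\,e\bigl(j+\tfrac32,\tfrac32\bigr)+e(j+2,1).$$

Sum over $-2M-1\le j\le2M$, splitting the first term by the residue of $j$ modulo $3$. By (13), the sum is at most $\frac92K+K\le6K$. So some $p\in\{1,\dots,M\}$ satisfies $v_{2p}+v_{-2p-1}\le6K/M$.

Join $1$ to $-1$ by the path

$$1,3,\dots,2p+1,\quad 2p,2p-2,\dots,-2p,\quad -2p-1,-2p+1,\dots,-1.$$

Its two unit steps change $V$ by at most $6K/M$ in total. Its other steps have length $2$, and their midpoints are distinct nonzero integers in $[-2p,2p]$. By (11) and (13),

$$e(0,1)+|V(1)-V(-1)|\le K+6K/M.$$

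Finally, (10) gives

$$-\langle\psi(yt)\rangle\le\tfrac12\bigl(e(0,1)+|V(1)-V(-1)|\bigr)\le\bigl(n+O(n^{2/3})\bigr)d.$$

Taking the supremum over $t$ proves the upper bound.

**An estimate for both examples.** For an integer $n\ge1$, let $Z$ be uniform on $\{\pm2^i:0\le i<n\}$. We claim that

$$\mathbb E\,\Lambda(b+aZ)-\Lambda(b)\le1/n\qquad\text{for all }a,b\in\mathbb R.\tag{14}$$

We may assume $a>0$ and $b\ge0$. Put $w=\max\{1,b\}$. For $\tau>0$,

$$\Lambda(b+\tau)+\Lambda(b-\tau)-2\Lambda(b)\le\Lambda(\tau/w-1).$$

There are three cases to check:

- If $b\ge1$, the left side is $\Lambda(\tau-b)\le\Lambda((\tau-b)/b)$.
- If $b<1$ and $\tau\le1$, it is at most $\Lambda(b-\tau)-\Lambda(b)\le\tau=\Lambda(\tau-1)$.
- If $b<1$ and $\tau>1$, it is at most $\Lambda(\tau-b)\le\Lambda(\tau-1)$.

Sum the right side over $\tau=a2^i$, $i\in\mathbb Z$. If $x$ is the unique value of $\tau/w$ in $[1,2)$, the sum is $(2-x)+x/2+x/4+\dots=2$. Dividing by $2n$ proves (14).

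**Lower bound in (a).** Set $\rho=2/R$ and $n=\lfloor\log_2R\rfloor$. On $[-1,1]^2$, take affine scores whose weight vectors have $\ell_1$ norm at most $1$. This class is admissible and has range $R$.

Let $Y$ be a uniform sign independent of $Z$, and let $0<\theta<1$. Take $P$ and $Q$ to be the laws of $(0,\theta Y)$ and $(\rho Z,\theta Y)$. Let $f(x)=(x_2,-x_2)$, so that $y=Y$.

Deleting the $x_2$ term from any adversary changes $t$ by at most $\theta/\rho$. After that deletion, averaging (10) over $Y$ leaves $\frac12(1-\Lambda(t))$. By (14),

$$\mathrm d(P,Q)\le\frac1{2n}+\frac{2\theta}\rho.$$

The adversary $t=x_1/\rho$ gives $\mathrm d(Q,P)\ge1/2$. Letting $\theta\to0$ shows that $C_2(R)\ge n$.

**Part (b).** Let $n,M\ge1$ be integers and $0<\theta<1/2$. Keep $Y$ and $Z$. Let $\xi$ be uniform on $[-\theta,\theta]$ and $J$ uniform on $\{0,\dots,M-1\}$, with all four variables independent. Take $P$ and $Q$ to be the laws of

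$$(\xi,\ Y2^J)\qquad\text{and}\qquad(\xi+Z,\ Y2^J),$$

both with true label $Y$. The classifier $f(x)=\rho(x_2,-x_2)$ has zero margin loss on both. The adversary $t=x_1$ gives $\mathrm d(Q,P)\ge\frac12-\theta$.

Consider any adversary $t=ax_1+a'x_2+b$. If $a=0$, it does not distinguish $P$ from $Q$, so assume $a\ne0$. Put

$$U=a\xi+b,\qquad U'=U+aZ,\qquad w=a'2^J,\qquad G_w(u)=\tfrac12\bigl[\psi(w+u)+\psi(w-u)\bigr].$$

Its value in (1) is $\mathbb E[G_w(U)-G_w(U')]$.

For values of $J$ with $|w|\le\theta$, we have $|G_w-G_0|\le\theta$ and $G_0=\frac12(1-\Lambda)$. Applying (14) conditionally on $\xi$, the expected difference for each such $J$ is at most $1/(2n)+2\theta$.

For the other values of $J$, note that $\min(|U|,|U'|)\ge|a|\theta^2$ with probability at least $1-2\theta$. On this event, $|U|$ and $|U'|$ are within a factor $1+2^n/\theta^2$ of each other. If $|w|\ge2$, then

$$G_w(u)=1_{\{w>0\}}\quad\text{for }|u|\le|w|/2,\qquad G_w(u)=\tfrac12\quad\text{for }|u|\ge2|w|.$$

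So $G_w(U)\ne G_w(U')$ requires either $\theta<|w|<2$ or

$$\tfrac12\min(|U|,|U'|)<|w|<2\max(|U|,|U'|).$$

Since $|w|$ doubles with $J$, at most $K(n,\theta)$ values of $J$ satisfy these conditions, where $K(n,\theta)$ depends on neither $M$ nor the adversary. Therefore

$$\mathrm d(P,Q)\le\frac1{2n}+4\theta+\frac{K(n,\theta)}M.$$

Choose $n$ large, $\theta$ small, and then $M$ large. ∎

### A.6 Proof of Corollary 1

For (a), apply the triangle inequality along a simple directed path between any two sources. For (b), use a simple path that ignores directions, and apply Theorem 1 to each edge traversed backwards.

For (c), a graph that is not strongly connected has a nonempty proper vertex set $S$ with no entering edge. Take $P,Q,f$ from Theorem 3(b) with parameter $\delta/N_s^2$. Assign $P$ to the sources in $S$ and $Q$ to the rest. Every edge contributes either $0$ or $\mathrm d(P,Q)$, so $T_{\mathcal E}\le\delta$. On the other hand, $\epsilon\ge\mathrm d(Q,P)\ge\frac12-\delta$. ∎
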